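# Convergence and Nonconvergence Theorems for a Parallel Projection Scheme with Monotone Operators in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Zhou, Cao, and Wang (2014) approximate a common solution of $r$ inverse strongly monotone variational inequalities by averaging $r$ projected steps inside a viscosity iteration. We ask whether monotonicity and Lipschitz continuity suffice if the weights and a common bounded step size may vary in any way prescribed in advance. Let the constraint set $C$ have interior points in a space of dimension at least two. For $r\ge2$, no choice of parameters works for all such operators, and no choice with convergent weights works for all those of class $C^1$. In finite dimension and for $r\ge3$, a choice that works for all differentiable ones exists if and only if $C$ is strictly convex. The successful parameters are explicit and also give strong convergence on locally uniformly convex sets in any Hilbert space. If the derivatives are Hölder continuous, the weights can be made convergent.

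## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point map. For an operator $B$ we write

$$\mathrm{VI}(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

The operator is *monotone* if $\langle Bx-By,x-y\rangle\ge0$, and *$l$-inverse strongly monotone* if this product is at least $l\|Bx-By\|^2$, where $l>0$. We seek a point of $\mathcal F=\bigcap_{m=1}^r\mathrm{VI}(C,B_m)$, which is always assumed nonempty.

Following Takahashi and Toyoda [1] and later authors, Zhou et al. [2] studied the iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_n\sum_{m=1}^r\eta_n^mP_C(I-c_mB_m)V_{r_n}x_n.\tag{1}$$

Here $f$ is a contraction, $A$ is strongly positive, $W_n$ is the $W$-mapping of a family of nonexpansive mappings, and $V_{r_n}$ is the resolvent of an equilibrium problem. Their strong convergence theorem assumes that $B_m$ is $l_m$-inverse strongly monotone, that $0<c_m<2l_m$, and that the convex weights $\eta_n^m$ converge to positive limits.

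For a single operator, inverse strong monotonicity can be removed by letting the step size vanish. This is the iterative regularization of Bakushinskii and Polyak [3] (see also Bruck [4]):

$$x_{n+1}=P_C\big(x_n-\mu_n(Bx_n+\varepsilon_nx_n)\big).$$

For suitable null sequences it converges strongly to a solution for every monotone Lipschitz $B$ with $\mathrm{VI}(C,B)\neq\emptyset$. For several monotone operators, Censor et al. [5] and Hieu [6] use a different construction, with an extragradient step for each operator. One difficulty is known: an average of monotone problems can have solutions that are not common solutions (Ha et al. [7]).

We determine how far a change of parameters alone can extend the parallel step in (1). Take $W_n=A=I$, $\gamma=1$, the zero bifunction, $f(C)\subset C$ and $x_1\in C$. Absorb $c_m$ into $B_m$ and introduce a variable step size:

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\sum_{m=1}^r\eta_n^mP_C(x_n-\mu_nB_mx_n).\tag{2}$$

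A *schedule* is a sequence $(\alpha_n,\beta_n,\mu_n,\eta_n)$ of nonnegative parameters, fixed in advance, such that

$$\begin{gathered}\alpha_n<1,\qquad \alpha_n+\beta_n\le1,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\\ \limsup_n\beta_n<1,\qquad \sup_n\mu_n<\infty,\qquad \sum_{m}\eta_n^m=1.\end{gathered}$$

A *system* on $C$ consists of $r$ monotone Lipschitz operators $B_m:H\to H$ with $\mathcal F\ne\emptyset$. A schedule *solves* the system if the conclusion of [2] holds: for every contraction $f:C\to C$ and every $x_1\in C$, the sequence (2) converges strongly to the unique point $q=P_{\mathcal F}f(q)$.

For $2\le\dim H<\infty$, $\operatorname{int}C\ne\emptyset$ and $r\ge3$, the following table says when one schedule can solve all systems of a given class. *Strictly convex* means that the boundary contains no segment, so $C=H$ is included.

| Operators | Arbitrary weights | Convergent weights |
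|---|---|---|
| Lipschitz | never | never |
| $C^1$ | iff $C$ is strictly convex | never |
| $C^2$, or affine | iff $C$ is strictly convex | iff $C$ is strictly convex |

The negative entries hold in infinite dimension too, and those marked "never" hold already for $r=2$ (Theorem 7). The positive entries hold in every Hilbert space under local uniform convexity (Theorem 8). To our knowledge, neither the obstructions for arbitrary schedules nor the convergence of (2) to common solutions of merely monotone problems has been established before.

The convergence proof uses two older ideas. Averaging Minty's inequality is standard in ergodic convergence proofs, as in Passty [8]. Replacing a random product of operators (Kakutani [9]) by one universal deterministic sequence goes back to Veech [10] and to Losert and Rindler [11]. Lemma 5 is what makes this linear idea applicable to nonlinear operators.

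## 2. Preliminaries

The letter $K$ denotes constants that may change from line to line. For the iteration (2), put

$$\begin{gathered}\sigma_n=(1-\alpha_n-\beta_n)\mu_n,\qquad p_n^m=P_C(x_n-\mu_nB_mx_n),\\ z_n=(\alpha_n+\beta_n)x_n+(1-\alpha_n-\beta_n)\sum_m\eta_n^mp_n^m .\end{gathered}$$

Then $x_n\in C$ and

$$x_{n+1}=z_n+\alpha_n(f(x_n)-x_n),\qquad \|p_n^m-x_n\|\le\mu_n\|B_mx_n\|.\tag{3}$$

Whenever a two-dimensional subspace $\Pi$ has been chosen, we identify it isometrically with $\mathbb C$ and write $P$ for the orthogonal projection onto it.

**Lemma 1** (Minty; see [12]). *If $B$ is monotone and continuous on $C$, then $x\in C$ belongs to $\mathrm{VI}(C,B)$ if and only if $\langle By,y-x\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,B)$ is closed and convex.*

Finite intervals of integers $I_1,I_2,\dots$ are called *windows* for a schedule if

$$\min I_k\to\infty,\qquad 1\le\sum_{n\in I_k}\alpha_n\le2,\qquad \sup_k\sum_{n\in I_k}\mu_n^2<\infty.$$

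**Lemma 2.** *Let $\dim H\ge2$ and $\operatorname{int}C\ne\emptyset$. A schedule that solves all affine systems on $C$ has a sequence of windows.*

*Proof.* Translate so that $0\in\operatorname{int}C$, and choose a plane $\Pi$. Take $B_mx=\kappa iPx$ for all $m$, where $\kappa>0$ and $\kappa\sup\mu_n\le1/2$. Take $f=0$ and $Px_1\ne0$. Then $q=0$, so $x_n\to0$. Since

$$\|x_{n+1}-(1-\alpha_n)x_n\|\le\tfrac12(1-\alpha_n)|Px_n|,$$

we have $Px_n\neq0$ for all $n$. For large $n$ the projections onto $C$ are inactive, and hence

$$|Px_{n+1}|^2=\big((1-\alpha_n)^2+\kappa^2\sigma_n^2\big)|Px_n|^2\ge e^{-4\alpha_n}(1+\kappa^2\sigma_n^2)|Px_n|^2.$$

Partition the positive integers into consecutive intervals on which the sum of $\alpha_n$ lies in $[1,2]$. Suppose that the sums of $\mu_n^2$ over these intervals tend to infinity. Then so do the sums of $\sigma_n^2$, because $\limsup\beta_n<1$. Thus $|Px_n|$ at least doubles across every late interval, a contradiction. A subsequence of the intervals therefore consists of windows. ∎

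The next lemma tests convergence against approximate orbits that lose no length.

**Lemma 3.** *Consider a system with $0\in C$ and $B_m0=0$ for all $m$. Let $f\equiv u\in C$ and suppose that $x_n\to0$. Let $(I_k)$ be windows and $\rho>0$. For each $k$, let points $w_n\in C$ of norm $\rho$ satisfy*

$$w_{n+1}=w_n-\sigma_nb_n+\nu_n+e_n,\qquad b_n=\sum_m\eta_n^mB_mw_n\qquad(n\in I_k),$$

*where $\langle\nu_n,c\rangle\ge0$ for all $c\in C$. If*

$$\sup_k\sum_{n\in I_k}\|e_n\|<\infty\qquad\text{and}\qquad\sum_{n\in I_k}\sigma_n\langle b_n,w_n\rangle\to0,$$

*then $\limsup_k\sum_{n\in I_k}\alpha_n\langle u,w_n\rangle\le0$.*

*Proof.* Put $\Psi_n(x)=\langle x,w_n\rangle-\frac12\|x\|^2=\frac12(\rho^2-\|x-w_n\|^2)$. Nonexpansiveness of $P_C$ and monotonicity give

$$\Psi_n(p_n^m)\ge\Psi_n(x_n)+\mu_n\langle B_mw_n,x_n-w_n\rangle-\tfrac12\mu_n^2\|B_mx_n\|^2.$$

Using the concavity of $\Psi_n$, formula (3), and $x_n\to0$, we obtain

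$$\begin{aligned}\Psi_n(z_n)-\Psi_n(x_n)&\ge\sigma_n\langle b_n,x_n-w_n\rangle-o(1)\mu_n^2,\\ \Psi_n(x_{n+1})-\Psi_n(z_n)&=\alpha_n\langle u,w_n\rangle+o(1)\alpha_n,\\ \Psi_{n+1}(x_{n+1})-\Psi_n(x_{n+1})&\ge-\sigma_n\langle b_n,x_{n+1}\rangle-o(1)\|e_n\|.\end{aligned}$$

Moreover, $\|x_{n+1}-x_n\|\le K(\mu_n\|x_n\|+\alpha_n)$ and $\alpha_n\mu_n\le\sqrt{\alpha_n}(\alpha_n+\mu_n^2)$. Adding the three relations therefore gives

$$\Psi_{n+1}(x_{n+1})-\Psi_n(x_n)\ge\alpha_n\langle u,w_n\rangle-\sigma_n\langle b_n,w_n\rangle-o(1)(\alpha_n+\mu_n^2+\|e_n\|).$$

Sum over $I_k$. The left side telescopes and tends to zero. ∎

A nonlinear monotone operator can contract angles while preserving lengths.

**Lemma 4.** *There is an absolute constant $\ell_0$ with the following property. If $g:[-\pi/4,\pi/4]\to\mathbb R$ is nondecreasing and $1$-Lipschitz with $g(0)=0$, there is a monotone $\ell_0$-Lipschitz map $Q_g:\mathbb C\to\mathbb C$ such that*

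$$Q_g(te^{i\varphi})=ig(\varphi)\,te^{i\varphi}\qquad(t\ge0,\ |\varphi|\le\pi/4).$$

*Proof.* Put $b=0$ on $[-\pi/4,\pi/4]$. On $[\pi/4,7\pi/4]$, put

$$b(\varphi)=c\sin\big(\tfrac23(\varphi-\pi/4)\big),\qquad c^2=\frac{12}{5\pi}\big(g(\pi/4)-g(-\pi/4)\big),$$

and continue $g$ by $g'=b'^2-b^2$. The integral of $b'^2-b^2$ over this interval is $-5\pi c^2/12$. Hence $b$ and $g$ extend to $2\pi$-periodic functions whose sizes and Lipschitz constants are bounded by absolute constants. The map

$$Q_g(te^{i\varphi})=\big(b(\varphi)^2+ig(\varphi)\big)te^{i\varphi}$$

is therefore Lipschitz with an absolute constant. In the frame $(e^{i\varphi},ie^{i\varphi})$, the symmetric part of its derivative is almost everywhere

$$\begin{pmatrix}b^2&bb'\\ bb'&b^2+g'\end{pmatrix}.$$

This equals $\operatorname{diag}(0,g')$ inside the sector and $(b,b')^{T}(b,b')$ outside it, so it is positive semidefinite. The mollifications of $Q_g$ are thus monotone, and so is $Q_g$. ∎

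We call $C$ *rotund at* $q\in C$ if, whenever $0<\rho<R$, there is $c>0$ such that $C$ contains the closed ball of radius $c$ about $(x+q)/2$ for all $x\in C$ with $\rho\le\|x-q\|\le R$. This holds at every interior point. The set is *locally uniformly convex* if it is rotund at all its points. Examples are $H$, closed balls and, by compactness, strictly convex sets with interior in finite dimension.

Differentiability excludes the behavior in Lemma 4: where $\langle Bx,x\rangle$ is small, $B$ is almost linear, even far from the origin.

**Lemma 5.** *Let $0\in\mathrm{VI}(C,B)$, let $C$ be rotund at $0$, and let $0<\rho<R$. Assume that $B$ is either inverse strongly monotone on $C$, or monotone and Lipschitz on $H$ and Fréchet differentiable at $0$. Then there are a bounded monotone linear operator $L$, a constant $K$, and a function $\epsilon(t)\to0$ as $t\downarrow0$ such that*

$$\|Bx+L^*x\|\le\epsilon(t)+\frac Kt\langle Bx,x\rangle\qquad(x\in C,\ \rho\le\|x\|\le R,\ 0<t\le1).\tag{4}$$

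*In the first case one can take $\epsilon(t)=t$. In the second case one can take $\epsilon(t)=O(t^a)$ if $Bx-B0-B'(0)x=O(\|x\|^{1+a})$ with $0<a\le1$.*

*Proof.* Suppose that $B0\ne0$. Testing the variational inequality with $x/2-cB0/\|B0\|\in C$ gives

$$\langle Bx,x\rangle\ge\langle B0,x\rangle\ge2c\|B0\|.$$

Since $B$ is bounded on bounded sets, (4) holds with $L=0$ and $\epsilon=0$.

Now let $B0=0$. If $B$ is $l$-inverse strongly monotone, take $L=0$ and use

$$\|Bx\|\le t+\|Bx\|^2/t\le t+\langle Bx,x\rangle/(lt).$$

Otherwise take $L=B'(0)$, which is monotone. Uniformly for unit vectors $v$ and $\|x\|\le R$,

$$0\le\langle Bx-B(tv),x-tv\rangle=\langle Bx,x\rangle-t\langle Bx+L^*x,v\rangle+o(t).$$

Divide by $t$ and maximize over $v$. Under the additional hypothesis the remainder is $O(t^{1+a})$. ∎

Finally we need a quantitative random ergodic estimate. Let

$$\Sigma=\{1,\dots,r\}\times\{1,\sqrt2\}.$$

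Let $L_1,\dots,L_r$ be monotone linear operators of norm at most $\ell$, with mean $\bar L$. For $0<\delta\le1$ and $\omega=(m,\theta)\in\Sigma$, put

$$G_\omega=\theta\big((1-\delta)\bar L+\delta L_m\big),\qquad T_\omega=e^{-G_\omega},\qquad M_\omega=\int_0^1e^{-sG_\omega}\,ds.\tag{5}$$

By monotonicity, $\|e^{-sG_\omega}\|\le1$ for $s\ge0$. Given $v\in H$ and a word $\omega_1\dots\omega_N$, define $Y_N=Y_N(\omega_1\dots\omega_N)$ by

$$Y_0=0,\qquad Y_j=T_{\omega_j}Y_{j-1}+M_{\omega_j}v.\tag{6}$$

The symbol $\mathbb E$ denotes the uniform average over words.

**Lemma 6.** *If $v=L_my$ for some $m$, then $\mathbb E\|Y_N\|\le K\delta^{-1/2}N^{3/4}\|y\|$, where $K$ depends only on $\ell$ and $r$.*

*Proof.* Put $\bar T=\mathbb ET_\omega$ and $\bar M=\mathbb EM_\omega$. For $\|x\|\le1$, let $z=N^{-1}\sum_{j=0}^{N-1}(\bar T^*)^jx$. Then $\|z\|\le1$ and $\|z-\bar T^*z\|\le2/N$. Consequently

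$$\mathbb E\|z-T_\omega^*z\|^2\le2\langle z,z-\bar T^*z\rangle\le4/N.$$

Two entire functions without common zeros generate the unit ideal in the ring of entire functions [13, Theorem 15.15]. Apply this to $(1-e^{-t})/t$ and $(1-e^{-\sqrt2t})/t$. We get entire functions $\chi_1,\chi_2$ with

$$t=\chi_1(t)(1-e^{-t})+\chi_2(t)(1-e^{-\sqrt2t}).$$

Their Taylor coefficients may be replaced by their real parts. Substituting $G_{(j,1)}^*$ for $t$, for each $j$, yields $\|G_\omega^*z\|\le KN^{-1/2}$ for every $\omega$.

The mean of the operators $G_{(j,1)}$ is $\bar L$, so $\|L_m^*z\|\le K\delta^{-1}N^{-1/2}$. Also $\|M_\omega^*z-z\|\le\|G_\omega^*z\|$. Since $\mathbb EY_N=\sum_{j<N}\bar T^j\bar Mv$,

$$N^{-1}\langle\mathbb EY_N,x\rangle=\langle v,\bar M^*z-z\rangle+\langle y,L_m^*z\rangle\le K\delta^{-1}N^{-1/2}\|y\|.$$

Thus $\|\mathbb EY_N\|\le K\delta^{-1}N^{1/2}\|y\|$. As $\omega_N$ is independent of $Y_{N-1}$, (6) gives

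$$\mathbb E\|Y_N\|^2\le\mathbb E\|Y_{N-1}\|^2+2\|v\|\,\|\mathbb EY_{N-1}\|+\|v\|^2.$$

Summation yields $\mathbb E\|Y_N\|^2\le K\delta^{-1}N^{3/2}\|y\|^2$. ∎

## 3. The Main Results

A vector $s\in\mathbb R^r$ is called *nonconstant* if two of its coordinates differ.

**Theorem 7.** *Let $\dim H\ge2$, $\operatorname{int}C\ne\emptyset$ and $r\ge2$. Fix any schedule.*

*(i) There is a system on $C$ that the schedule does not solve.*

*(ii) If $(\eta_n)$ converges, there is such a system of class $C^1$. More generally, this holds if some nonconstant $s$ has the following property: for every $\delta>0$,*

$$\Big|\sum_{n\in I}\sigma_n\,s\cdot\eta_n\Big|\le\delta\Big(1+\sum_{n\in I}\sigma_n\Big)\tag{7}$$

*for all finite intervals $I$ with $\min I$ sufficiently large.*

*(iii) If $\sum_n\sigma_n\,s\cdot\eta_n$ has bounded partial sums for some nonconstant $s$, there is an affine system that the schedule does not solve.*

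*(iv) If $r\ge3$ and the boundary of $C$ contains a segment, there is an affine system that the schedule does not solve.*

*Proof.* By Lemma 2, we may assume that the schedule has windows $(I_k)$. Let $0<\kappa\le1$ satisfy $\kappa\sup\mu_n\le1/2$.

*Step 1. A common construction for (i)–(iii).* Translate so that $0\in\operatorname{int}C$. Choose a plane $\Pi$ and $\rho>0$ such that $C$ contains the closed disc of radius $\rho$ about $0$ in $\Pi$. Given a nonconstant $s$ and a monotone Lipschitz map $Q:\Pi\to\Pi$ with $Q0=0$, define

$$B_mx=\kappa\,(QPx+is_mPx+x-Px).\tag{8}$$

These operators are monotone and Lipschitz. Their only common zero is $0$, because $s$ is nonconstant. Points of $\mathcal F\cap\operatorname{int}C$ are common zeros and $\mathcal F$ is convex, so $\mathcal F=\{0\}$.

Let $g:\mathbb R\to\mathbb R$ be odd, nondecreasing and $1$-Lipschitz. On each window, start from the angle $0$ and put

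$$\varphi_{n+1}=\varphi_n-\kappa\sigma_n\big(g(\varphi_n)+s\cdot\eta_n\big),\qquad w_n=\rho e^{i\varphi_n}.\tag{9}$$

Write $\zeta_n=Qw_n-ig(\varphi_n)w_n$. We claim that (8) is not solved if

$$|\varphi_n|\le\tfrac12\ \text{ on all windows},\qquad\sum_{n\in I_k}\sigma_n|\zeta_n|\to0.\tag{10}$$

Indeed, the bound $|e^{it}-1-it|\le t^2/2$ gives

$$w_{n+1}=w_n-\sigma_nb_n+\kappa\sigma_n\zeta_n+O(\mu_n^2),\qquad\langle b_n,w_n\rangle=\kappa\langle\zeta_n,w_n\rangle.$$

Take $f\equiv u$, where $u$ is the real point $\rho$ of $\Pi$. If $x_n\to0$, Lemma 3 applies with $\nu_n=0$. Its conclusion contradicts $\langle u,w_n\rangle\ge\rho^2\cos\frac12$.

*Step 2. Proof of (i) and (iii).* For (i), take $g(\varphi)=\varphi$, $Q=Q_g$ and $s=(\frac12,0,\dots,0)$. Then $\varphi_{n+1}$ is a convex combination of $\varphi_n$ and $-s\cdot\eta_n$. Hence $|\varphi_n|\le\frac12$ and $\zeta_n=0$. For (iii), take $g=0$ and $Q=0$. Then (10) holds for all sufficiently small $\kappa$.

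*Step 3. Proof of (ii).* If $\eta_n\to\eta$, any nonzero $s\perp\eta$ is nonconstant and satisfies (7). So assume (7), and put

$$g_j(\varphi)=\operatorname{sgn}(\varphi)\max\{|\varphi|-2^{-j},0\},\qquad g=\sum_{j\ge1}2^{-j}g_j.$$

We first show that the angles (9) tend to zero uniformly on the windows. Given $\varepsilon>0$, consider a window so late that (7) holds there with $\delta=\min\{\varepsilon,g(\varepsilon)\}>0$. Suppose that $\varphi_{n_1}>\varepsilon$. Let $n_0<n_1$ be the last earlier index with $\varphi_{n_0}\le\varepsilon$, and let $S=\sum_{n_0\le n<n_1}\sigma_n$. The map $\varphi\mapsto\varphi-\kappa\sigma_{n_0}g(\varphi)$ is nondecreasing, and $g(\varphi_n)\ge g(\varepsilon)$ for $n_0<n<n_1$. Therefore

$$\varphi_{n_1}\le\varepsilon-\kappa g(\varepsilon)S+\kappa\delta(1+S)\le2\varepsilon.$$

The lower bound is symmetric. After passing to a subsequence of windows, we may assume that $|\varphi_n|\le2^{-k}$ on $I_k$ and that $\max I_k$ increases.

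The map $Q_{g_j}$ vanishes on the convex cone $\Gamma_j=\{te^{i\varphi}:t\ge0,\ |\varphi|\le2^{-j}\}$. Choose a smooth probability density $\psi_j$ supported in the intersection of $\Gamma_j$ with the unit disc. Put

$$t_j=\Big(1+\sum_{n\le\max I_j}\sigma_n\Big)^{-1},\qquad \tilde Q_jz=\int_{\Pi} Q_{g_j}(z+t_jy)\psi_j(y)\,dy,\qquad Q=\sum_{j\ge1}2^{-j}\tilde Q_j.$$

Each $\tilde Q_j$ is smooth, monotone and $\ell_0$-Lipschitz. It vanishes on $\Gamma_j$ and differs from $Q_{g_j}$ by at most $\ell_0t_j$. The series of derivatives converges uniformly, so $Q$ is a monotone Lipschitz map of class $C^1$ with $Q0=0$.

For $n\in I_k$, the terms with $j\le k$ contribute nothing to $\zeta_n$, because $w_n\in\Gamma_j$. Hence

$$\sum_{n\in I_k}\sigma_n|\zeta_n|\le\ell_0\sum_{j>k}2^{-j}t_j\sum_{n\in I_k}\sigma_n\le\ell_02^{-k}.$$

This proves (10).

*Step 4. The geometry for (iv).* Translate so that the boundary contains $[-v,v]$ with $v\ne0$. Consider the convex cones

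$$\mathcal O=\bigcup_{t>0}t\operatorname{int}C,\qquad \mathcal D=\{d:\langle d,c\rangle\ge0\ \ \forall c\in C\}.$$

If they were disjoint, separation would give $d\ne0$ with $\langle d,\cdot\rangle\ge0$ on the open cone $\mathcal O$ and $\langle d,\cdot\rangle\le0$ on $\mathcal D$. The first inequality puts $d$ in $\mathcal D$, and the second then gives $d=0$.

Thus there is $d\in\mathcal D\cap\operatorname{int}C$. It is nonzero and orthogonal to $v$. Let $\Pi$ be spanned by $v$ and $d$, with $d$ on the positive imaginary axis. Then $i\in\mathcal D$, and $C$ contains a closed upper half-disc about $0$ of some radius $\rho>0$.

*Step 5. Proof of (iv).* For $j=1,2,3$, let $s^j_m=1$ if $m=j$ and $s^j_m=-1$ otherwise. Consider the three linear systems

$$B_m^jx=\kappa\,(-is_m^jPx+x-Px).$$

Each has $\mathcal F=\{0\}$. Indeed, testing with $0$ shows that a common solution $x$ lies in $\Pi$. Both signs occur in $s^j$, so $ix$ is orthogonal to the half-disc, and $x=0$.

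Put $\tau_n^j=\kappa\sigma_n\,s^j\cdot\eta_n$. On each window, start from the angle $0$, let $\varphi_{n+1}^j$ be the point of $[0,\pi]$ nearest to $\varphi_n^j+\tau_n^j$, and put $w_n^j=\rho e^{i\varphi_n^j}$. Let $t\in[0,|\tau_n^j|]$ be the distance from $\varphi_n^j+\tau_n^j$ to $[0,\pi]$. Whether or not an endpoint is passed,

$$w_{n+1}^j=(1+i\tau_n^j)w_n^j+i\rho t+O(\mu_n^2).$$

These points satisfy the hypotheses of Lemma 3, with $\nu_n=i\rho t$ and $\langle b_n,w_n^j\rangle=0$.

For $j\ne j'$ we have $\tau_n^j+\tau_n^{j'}\le0$. The nearest point map onto $[0,\pi]$ is nondecreasing and commutes with $\varphi\mapsto\pi-\varphi$. By induction,

$$\varphi_n^j+\varphi_n^{j'}\le\pi\qquad(j\ne j').$$

The smallest of the three angles is thus at most $\pi/2$, and the cosines of the other two have a nonnegative sum. With $u=\rho e^{i\pi/4}$ it follows that

$$\sum_{j=1}^3\langle u,w_n^j\rangle=\frac{\rho^2}{\sqrt2}\sum_{j=1}^3(\cos\varphi_n^j+\sin\varphi_n^j)\ge\frac{\rho^2}{\sqrt2}.$$

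By Lemma 3, the iterates with $f\equiv u$ cannot tend to $0$ for all three systems. ∎

The factor $\kappa$ can be arbitrarily small in all these examples, including the one in Lemma 2. Knowing an upper bound for the Lipschitz constants therefore does not help.

We now construct successful schedules. Divide the positive integers into consecutive blocks $J_2,J_3,\dots$, where $J_k$ has $k^2$ elements. Given letters $\omega_k=(m_k,\theta_k)\in\Sigma$ and amplitudes $\delta_k\in(0,\frac12]$, put, for $n\in J_k$,

$$\alpha_n=\frac1{k^3},\qquad\beta_n=\frac12-\alpha_n,\qquad\mu_n=\frac{2\theta_k}{k^2},\qquad\eta_n^m=\frac{1-\delta_k}r+\delta_k\mathbf 1_{\{m=m_k\}}.\tag{11}$$

**Schedule I.** Take $\delta_k=\frac12$ and any *normal* sequence $(\omega_k)$, that is, one in which each word of length $N$ has limiting frequency $(2r)^{-N}$. Champernowne's sequence in base $2r$ is an example (see [14]).

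**Schedule II.** A *round of order $N$* is a concatenation of all $(2r)^N$ words of length $N$. Let $(\omega_k)$ consist of one round of order $1$, then two rounds of order $2$, three of order $3$, and so on. On the rounds of order $N$, take $\delta_k=\frac12N^{-1/4}$. Here $\eta_n^m\to1/r$, so $\alpha_n$, $\beta_n$ and $\eta_n$ have the limiting behavior required in [2].

**Theorem 8.** *Let $H$ be any real Hilbert space and $f:C\to C$ a contraction. Let $B_1,\dots,B_r$ be monotone and Lipschitz on $C$, with $\mathcal F\ne\emptyset$, and let $q=P_{\mathcal F}f(q)$. Assume that $C$ is rotund at $q$ and that each $B_m$ is either*

*(a) inverse strongly monotone on $C$, or*

*(b) monotone and Lipschitz on $H$ and Fréchet differentiable at $q$.*

*Then, for every $x_1\in C$, the iteration (2) with Schedule I converges strongly to $q$. The same holds with Schedule II if, for some $a\in(0,1]$, the operators of type (b) satisfy*

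$$B_mx-B_mq-B_m'(q)(x-q)=O(\|x-q\|^{1+a})\qquad(x\to q).\tag{12}$$

*Proof.* Translate so that $q=0$. Let $h<1$ be the contraction constant and let $u=f(0)$. Then

$$\langle u,z\rangle\le0\qquad(z\in\mathcal F).\tag{13}$$

*Step 1. Boundedness and an energy inequality.* The vector $\nu_n^m=x_n-\mu_nB_mx_n-p_n^m$ is an outward normal to $C$ at $p_n^m$. Hence all terms of

$$d_n=\sum_m\big(\mu_n\langle B_mx_n,x_n\rangle+\langle\nu_n^m,p_n^m\rangle\big)$$

are nonnegative. Expanding $\|p_n^m+\nu_n^m\|^2$ gives

$$\|p_n^m\|^2\le\|x_n\|^2-2\mu_n\langle B_mx_n,x_n\rangle-2\langle\nu_n^m,p_n^m\rangle+\mu_n^2\|B_mx_n\|^2.\tag{14}$$

With $R_n=\max\{1,\|x_n\|\}$, it follows that

$$\|x_{n+1}\|\le\alpha_n\|u\|+\big(1-(1-h)\alpha_n+K\mu_n^2\big)R_n.$$

Since $\mu_n^2=o(\alpha_n)$, we eventually have $R_{n+1}\le\max\{R_n,2\|u\|/(1-h)\}$. Thus all $x_n$ and $p_n^m$ have norm less than some $R$. From (3), (14) and $\eta_n^m\ge1/(2r)$ we obtain

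$$\|x_{n+1}\|^2\le\|x_n\|^2-\frac{d_n}{2r}+2\alpha_n\big(\langle u,x_n\rangle-(1-h)\|x_n\|^2\big)+o(\alpha_n).\tag{15}$$

In particular, $\|x_{n+1}\|^2\le\|x_n\|^2+K_0\alpha_n$ for some $K_0$.

*Step 2. Choice of intervals.* Let $\xi_k$ be the first iterate in $J_k$. Since $\sum_{n\in J_k}\alpha_n=1/k$, it suffices to prove that $\xi_k\to0$. Suppose instead that $\|\xi_{l_j}\|\to\rho:=\limsup_k\|\xi_k\|>0$.

Choose $\lambda\in(0,1)$ with $K_0\log(1/\lambda)\le\rho^2/2$, and put

$$k_j=\lceil\lambda l_j\rceil,\qquad U_j=\bigcup_{k_j\le k<l_j}J_k.$$

Then $\sum_{n\in U_j}\alpha_n\to\log(1/\lambda)$, and $\|x_n\|^2\ge\rho^2/2-o(1)$ on $U_j$. For large $j$, both $x_n$ and $p_n^m$ therefore have norm at least $\rho/2$ on $U_j$. Also $\liminf_j(\|\xi_{l_j}\|^2-\|\xi_{k_j}\|^2)\ge0$. Summing (15) over $U_j$ gives

$$\sup_j\sum_{n\in U_j}d_n<\infty,\qquad\liminf_j\langle u,\bar x_j\rangle>0,\qquad\text{where }\ \bar x_j=\frac{\sum_{n\in U_j}\alpha_nx_n}{\sum_{n\in U_j}\alpha_n}.\tag{16}$$

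We shall show that every weak cluster point of $(\bar x_j)$ lies in $\mathcal F$.

*Step 3. The iterates almost follow linear flows.* Apply Lemma 5 to each $B_m$ on $\rho/2\le\|x\|\le R$. This gives operators $L_m$ and a common function $\epsilon$. By rotundity, $p_n^m/2+c\nu_n^m/\|\nu_n^m\|\in C$ whenever $n\in U_j$ and $\nu_n^m\ne0$. Consequently

$$2c\|\nu_n^m\|\le\langle\nu_n^m,p_n^m\rangle\le d_n.$$

Let $G_k,T_k,M_k$ be the operators (5) for the letter $\omega_k$ and the amplitude $\delta_k$. For $n\in J_k\subset U_j$, (3) and (4) give

$$\begin{aligned}x_{n+1}&=x_n-\tfrac12\sum_m\eta_n^m(\mu_nB_mx_n+\nu_n^m)+O(\alpha_n)\\&=e^{G_k^*/k^2}x_n+O\big(\mu_n\epsilon(t)+d_n/t+\alpha_n\big).\end{aligned}\tag{17}$$

Take $t=l_j^{-1/2}$ and put $E_k=\epsilon(t)+t^{-1}\sum_{n\in J_k}d_n+1/k$. By (16),

$$\sum_{k_j\le k<l_j}E_k\le l_j\,\epsilon(l_j^{-1/2})+Kl_j^{1/2}=o(l_j).\tag{18}$$

Under (12), this sum is $O(l_j^{1-a/2})$.

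Multiply (17) by $e^{-G_k^*/k^2}$ and iterate backward through the block. The errors are not amplified, because this operator has norm at most one. For the block mean $\hat x_k=k^{-2}\sum_{n\in J_k}x_n$ we obtain

$$\xi_k=T_k^*\xi_{k+1}+O(E_k),\qquad\hat x_k=M_k^*\xi_{k+1}+O(E_k).$$

The second error term includes the error $O(k^{-2})$ of a Riemann sum for $M_k^*$.

Fix $m$ and $y\in C$, and put $v=L_my$. If the blocks $J_k,\dots,J_{k+N-1}$ lie in $U_j$ and have the same amplitude, these formulas and (6) imply

$$\Big|\sum_{i=0}^{N-1}\langle v,\hat x_{k+i}\rangle\Big|\le R\,\|Y_N(\omega_k\dots\omega_{k+N-1})\|+KN\sum_{i=0}^{N-1}E_{k+i}.\tag{19}$$

*Step 4. Cancellation.* We prove that

$$S_j:=\sum_{n\in U_j}\alpha_n\langle L_my,x_n\rangle=\sum_{k_j\le k<l_j}\frac1k\langle v,\hat x_k\rangle\longrightarrow0.\tag{20}$$

For Schedule I, fix $N$. Shifting indices gives

$$S_j=\sum_{k=k_j}^{l_j-N}\frac1{kN}\sum_{i=0}^{N-1}\langle v,\hat x_{k+i}\rangle+O(N/k_j).$$

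By normality, each word of length $N$ starts at $(1-\lambda)l_j(2r)^{-N}+o(l_j)$ of these positions $k$. From (18), (19) and Lemma 6,

$$\limsup_j|S_j|\le\frac{1-\lambda}{\lambda}\,\frac RN\,\mathbb E\|Y_N\|\le KN^{-1/4}.$$

Letting $N\to\infty$ proves (20).

For Schedule II, an index $k$ in a round of order $N$ satisfies $k\ge(N-1)^2(2r)^{N-1}$. Thus $N=O(\log k)$, and the length $N(2r)^N$ of that round is $o(k)$. Discard the incomplete rounds at the two ends of $[k_j,l_j)$. In each word of the remaining rounds, replace the factors $1/k$ by their value at the start of the word. These operations change $S_j$ by $o(1)$.

By Lemma 6, the sum of $\|Y_N\|$ over the words of a round is at most $K(2r)^NN^{7/8}$, which is $KN^{-1/8}$ times the length of the round. Applying (19) to every word gives

$$|S_j|\le k_j^{-1}\Big(o(l_j)+Kl_j^{1-a/2}\log l_j\Big)+o(1)\longrightarrow0.$$

*Step 5. Identification of the weak cluster points.* Since $\alpha_n/\mu_n\to0$, (16) implies

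$$\sum_{n\in U_j}\alpha_n\langle B_mx_n,x_n\rangle\to0.$$

Using (4) with fixed $t$, and then letting $t\downarrow0$, we also get $\sum_{n\in U_j}\alpha_n\|B_mx_n+L_m^*x_n\|\to0$. By monotonicity,

$$\langle B_my,y-x_n\rangle\ge\langle B_mx_n+L_m^*x_n,y\rangle-\langle L_my,x_n\rangle-\langle B_mx_n,x_n\rangle.$$

Average over $U_j$ with the weights $\alpha_n$ and use (20). Every weak cluster point $\bar x\in C$ of the bounded sequence $(\bar x_j)$ satisfies $\langle B_my,y-\bar x\rangle\ge0$. Since $m$ and $y\in C$ were arbitrary, Lemma 1 gives $\bar x\in\mathcal F$. But $\langle u,\bar x\rangle>0$ by (16), contrary to (13). ∎

The two theorems together give the following characterization.

**Corollary 9.** *Let $2\le\dim H<\infty$, $\operatorname{int}C\ne\emptyset$ and $r\ge3$. The following statements are equivalent.*

1. *$C$ is strictly convex.*
2. *Some schedule solves all differentiable systems on $C$.*
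3. *Some schedule with convergent weights solves all systems of class $C^2$ on $C$.*
4. *Some schedule solves all affine systems on $C$.*

*Proof.* Under statement 1, $C$ is rotund at every point, so Theorem 8 gives statements 2 and 3. Each of these implies statement 4, which implies statement 1 by Theorem 7(iv). ∎

The fixed point and equilibrium constraints of [2] can be included as two further operators. Let $W$ be the limit $W$-mapping of nonexpansive maps $S_n:C\to C$ with a common fixed point, formed with coefficients in $(0,b]$ for some $b<1$. It is nonexpansive, and its fixed point set is $\bigcap_nF(S_n)$ [15]. Let $V$ be a resolvent of a bifunction $\phi$ satisfying conditions $(A_1)$–$(A_4)$ of [2]. It is a nonexpansive map into $C$ whose fixed point set is the equilibrium set $\mathrm{EP}(\phi)$ [16].

**Corollary 10.** *Let $C$ be locally uniformly convex, and let $B_1,\dots,B_r:H\to H$ be monotone, Lipschitz and Fréchet differentiable. Suppose that*

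$$\mathcal G=\bigcap_nF(S_n)\cap\mathrm{EP}(\phi)\cap\bigcap_{m=1}^r\mathrm{VI}(C,B_m)\ne\emptyset.$$

*Apply (2) with Schedule I to the $r+2$ operators $B_1,\dots,B_r,I-W,I-V$. For every contraction $f:C\to C$ and every $x_1\in C$, the iterates converge strongly to $q=P_{\mathcal G}f(q)$.*

*Proof.* If $T:C\to C$ is nonexpansive, then $I-T$ is $\frac12$-inverse strongly monotone. Testing with $y=Tx$ shows that $\mathrm{VI}(C,I-T)=F(T)$. Now apply Theorem 8. ∎

**Remark 11.** No periodic sequence of letters can replace the normal sequence in Schedule I when $\dim H\ge2$, $\operatorname{int}C\neq\emptyset$ and $r\ge2$. Indeed, choose $s\ne0$ orthogonal to the sum of $\sigma_n\eta_n$ over one period of blocks, and apply Theorem 7(iii). So it is not enough for the weights to run through a basis of $\mathbb R^r$ at regular intervals.

Two cases are not classified here: differentiable systems with $r=2$ on sets whose boundary contains a segment, and infinite-dimensional sets that are strictly convex but not locally uniformly convex.
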